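\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dself}{d_{\mathrm{own}}}
\newcommand{\dopp}{d_{\mathrm{opp}}}

\title{Which Flows Can Be Balanced? A Dichotomy for Generative Samplers in Incomplete Information Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative flow networks, quantal response models and entropy-regularized self-play all define strategies by balance conditions at information states. We classify these conditions in two-player zero-sum games with perfect recall, allowing any smooth, strictly monotone response, any power mean for aggregating flows, and any smooth policy-dependent bonuses of bounded mean. One family of rules, which we call \textit{conservative}, has a unique solution in every game, computable in polynomial time under mild assumptions. Every other rule has multiple solutions in some game and is PPAD-hard at constant depth, payoff range and accuracy. For flow networks, only geometric aggregation survives. We also locate the transition exactly. Information Flow Networks that sample in proportion to $F^\alpha$ are uniquely solvable and tractable at depth $H$ if $\alpha\le\sin\frac{\pi}{4H-2}$, and are PPAD-complete otherwise. Logit agent quantal response equilibria are unique and tractable at every temperature with at most $34,6,3,2,2$ actions at depths $2,3,4,5,6$. One more action, or a seventh move, makes them PPAD-complete.
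\end{abstract}

\section{Introduction}

Adversarial flow networks (AFlowNets) learn to play a complete information game by satisfying local flow constraints. \citet{jiralerspong} list uniqueness of the solution among the requirements for such constraints, and prove it by backward induction. \citet{artman} ask how flows should be aggregated when a player cannot tell histories apart. They reject one aggregation rule, propose another, called \textit{Information Flow Networks} (IFlowNets), and suggest that suitable choices of reward and branching factor would let these networks estimate a range of agent quantal response equilibria (AQREs) \citep{mckelvey}. Backward induction is no longer available in this setting, since flows depend on later moves while beliefs depend on earlier ones. This leaves a basic question: \textit{which balance conditions determine a strategy in an incomplete information game, and which can be solved efficiently?}

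Some sufficient conditions are known. The logit equilibrium of the reduced normal form of a zero-sum game is a convex-concave saddle point \citep{ling}, but it is not an AQRE. \citet{perolat} obtain a unique equilibrium by paying each player an entropy bonus at the opponent's expense, and \citet{sokotab} extend this to other regularizers. For the logit AQRE itself, \citet{sokotaa} observe that magnetic mirror descent converges on benchmarks, and note that they have no guarantee. We give necessary and sufficient conditions. Our contributions are the following.

\begin{enumerate}
\item We prove a dichotomy for balance rules (Theorem~\ref{thm:main}). The zero-sum bonuses of \citet{perolat} and \citet{sokotab} turn out to be the \textit{only} way to obtain uniqueness in all games and, unless PPAD is solvable in polynomial time, the only way to obtain tractability.
\item For every rule that averages log-flows and every depth, we show that the sign of one payoff-independent quadratic form decides between polynomial time and PPAD-hardness (Theorem~\ref{thm:curv}).
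\item We compute the exact thresholds for IFlowNets (Theorem~\ref{thm:ifn}) and logit AQREs (Theorem~\ref{thm:aqre}). In both, hardness begins exactly where uniqueness ends, as it does for approximate counting in the hard-core model \citep{weitz,sly}.
\end{enumerate}

\section{Background \& Notation}

A \textit{game} is an explicitly given finite two-player tree with perfect recall, positive rational chance probabilities, and utilities $u_1=-u_2$ bounded in absolute value by $U$. Any temperature is absorbed into the utilities. We write $h$ for histories, $z$ for terminal histories and $I$ for information states (\textit{infostates}). Each infostate has $A\ge2$ actions; the positive results hold, with the same proofs, if this number varies. The \textit{depth} is the largest number of player moves on a trajectory. Chance moves are not counted. An infostate has \textit{level} $j$ if it is its owner's $j$th move.

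A \textit{profile} $P$ assigns a fully mixed policy $P(\cdot\mid I)$ to each infostate. For a sequence $\pi$ of player $i$'s moves, $x_i(\pi)$ is the product of their probabilities, and $x_i(h)$ is this product along $h$. Profiles correspond to the positive points $x=(x_1,x_2)$ of the sequence-form polytope \citep{stengel}. With $P_{env}(h)$ the product of chance probabilities, the \textit{belief} at an infostate of player $i$ is $\mu_I(h)\propto P_{env}(h)x_{-i}(h)$. For a vector $y$, let $\osc y=\max_ay_a-\min_ay_a$.

\subsection{Review of Information Flow Networks}

IFlowNets use rewards $R_i(z)=e^{u_i(z)}/B_i(z)$, where $B_i$ is the product of player $i$'s branching factors. Flows are summed at a player's own moves, averaged at all other moves, and summed over an infostate. Sampling in proportion to expected reward then means
\begin{equation}\label{eq:ifn}
P(a\mid I)\propto F(I,a)^{\alpha},\qquad F(I,a)=\sum_{z\text{ through }(I,a)}P_{env}(z)\,x_{-i}(z)\,R_i(z),
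\end{equation}
with $\alpha=1$. We allow any tempering exponent $\alpha>0$. Appendix~\ref{app:gedb} discusses the relation to the constraints as written by \citet{artman}.

\section{Methodology}

We first put the competing balance conditions in a common form. Two mechanisms then account for all of the hardness.
\begin{enumerate}
\item If flows are aggregated by any power mean except the geometric mean, an outcome can dominate one player's flow while being negligible for the other. The zero-sum structure is lost.
\item Under the geometric mean, every other departure from conservation accumulates along a trajectory. Once it outweighs the smoothing of the response, the game contains an amplifier.
\end{enumerate}

\subsection{Balance Rules}

For a distribution $p$, let $M_\kappa(p;y)=\kappa^{-1}\log\sum_ap_ae^{\kappa y_a}$ and $M_0(p;y)=p\cdot y$. Applied to log-flows, $M_1$ is the arithmetic mean of flows and $M_0$ is their geometric mean. A \textit{balance rule} consists of an exponent $\kappa\in\R$, a response $\sigma$, and bonuses $b(p),c(p)\in\R^A$ paid to the mover and to the opponent. Given a profile, it defines log-flows $V_i$ and scores $Q$ as follows, where $p$ is the distribution of the move at $h$:
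\begin{align}
V_i(z)&=u_i(z),\tag{B1}\\
V_i(h)&=\begin{cases}
M_\kappa\big(p;\,V_i(h\,\cdot)+b(p)\big)&\text{if $i$ moves at $h$},\\
M_\kappa\big(p;\,V_i(h\,\cdot)+c(p)\big)&\text{if the opponent moves},\\
M_\kappa\big(p;\,V_i(h\,\cdot)\big)&\text{if chance moves},
\end{cases}\tag{B2}\\
Q(I,a)&=M_\kappa\big(\mu_I;\,(V_i(ha))_{h\in I}\big)\qquad\text{if $i$ owns $I$}.\tag{B3}
\end{align}
The profile is \textit{balanced} if $P(\cdot\mid I)=\sigma(Q(I,\cdot))$ for every $I$.

We make two standing assumptions. First, $\sigma$ is a $C^1$ diffeomorphism from $\R^A$ modulo constants onto the open simplex. Its inverse $g$, normalized by $p\cdot g(p)=0$, satisfies $\dot p\cdot\dot g>0$ for each nonzero tangent direction $\dot p$, where dots denote directional derivatives. Second, $b$ and $c$ are $C^1$, and their means
\[
\beta(p)=M_\kappa(p;b(p)),\qquad\gamma(p)=M_\kappa(p;c(p))
\]
are bounded in absolute value by some $B_0$. Then $|Q|\le U+HB_0$ at depth $H$, so a balanced profile exists by Brouwer's theorem. Table~\ref{tab:rules} gives examples. The tempered rule \eqref{eq:ifn} is its first row with $\sigma(Q)=\operatorname{softmax}(\alpha Q)$.

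\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Rule&$\kappa$&$b_a(p)$&$c_a(p)$&Conservative\\
\hline
IFlowNet&1&$-\log(Ap_a)$&0&no\\
Logit AQRE&0&0&0&no\\
Independent maximum-entropy RL&0&$-\log p_a$&0&no\\
Geometric flow&0&$-\log(Ap_a)$&$\log(Ap_a)$&yes\\
\hline
\end{tabular}
\caption{Four balance rules with softmax response.}\label{tab:rules}
\end{table}

A profile is \textit{$\varepsilon$-balanced} if $\osc\big(Q(I,\cdot)-g(P(\cdot\mid I))\big)\le\varepsilon$ for every $I$. For softmax this is the usual log-ratio error. A rule is \textit{hard at depth $H$} if there are constants $U,\varepsilon>0$ such that, among games of depth at most $H$ with utilities bounded by $U$,
\begin{itemize}
\item some game has more than one balanced profile, and
\item finding an $\varepsilon$-balanced profile is PPAD-hard.
\end{itemize}

For algorithms we need the rule to be computable. Call it \textit{tame} if, whenever $\osc Q\le n$ and $\min_ap_a\ge2^{-n}$, we have $\sigma_a(Q)\ge2^{-\mathrm{poly}(n)}$, the values and derivatives of $g,\beta,\gamma$ are at most $2^{\mathrm{poly}(n)}$, and $\sigma,g,\beta,\gamma$ can be evaluated to $n$ bits in time $\mathrm{poly}(n)$. The examples above are tame. For each of them, with $U$ in unary, the map from scores to updated scores is a polynomial-time computable, $2^{\mathrm{poly}}$-Lipschitz self-map of a box. Its approximate fixed points lie in PPAD \citep{etessami}, so hardness there means PPAD-completeness.

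\subsection{The Dichotomy}

Define three \textit{defects} of a rule:
\[
\dself=g\cdot\dot p+\dot\beta,\qquad \dopp=g\cdot\dot p-\dot\gamma,\qquad d_0=\beta+\gamma .
\]
A rule is \textit{conservative} if $\kappa=0$ and all three vanish identically. Equivalently, $\kappa=0$, the opponent pays the mover's bonus ($\gamma=-\beta$), and $\sigma(Q)$ maximizes $p\cdot Q+\beta(p)$.

\begin{theorem}(\textit{Every Balance Rule Is Conservative or Hard.})\label{thm:main}
\begin{enumerate}
\item[(i)] A conservative rule has exactly one balanced profile in every game. If the rule is tame, an $\varepsilon$-balanced profile can be found in time polynomial in the size of the game, $U$ and $\log(1/\varepsilon)$.
\item[(ii)] Every other rule is hard at some finite depth.
\end{enumerate}
(See Appendix~\ref{app:main} for proof.)
\end{theorem}

For softmax, $\dself=0$ forces $\beta$ to be Shannon entropy plus a constant. So, up to that constant, there is only one admissible way to aggregate over an infostate:
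\[
P(a\mid I)\propto\prod_{h\in I}F_i(ha)^{\mu_I(h)},\qquad F_i=e^{V_i},\qquad F_1F_2=1.
\]
This is the last row of Table~\ref{tab:rules}. Its solution is the regularized equilibrium of \citet{perolat} with a uniform reference policy. It also has a natural place among flow networks.

\begin{lemma}(\textit{Geometric Flows Extend AFlowNets.})\label{lem:tb}
In complete information games without chance, the geometric rule gives the branch-adjusted AFlowNet policies. In every game, its balanced profile is the only profile at which the expected on-policy gradient of the squared trajectory balance residual, with respect to tabular logits, vanishes. (See Appendix~\ref{app:tb}.)
\end{lemma}

\subsection{Curvature Decides Every Depth}

Let $\kappa=0$. Fix a game, a profile and a direction $\dot P$, and sample a trajectory. If the $k$th player move is action $a$, drawn from $p$, put $\xi_k=\dot p_a/p_a$. Let $i$ be the mover, and let $S_i^-$ and $S_{-i}^-$ be the sums of $\xi$ over the earlier moves of $i$ and of the opponent. The \textit{curvature} is
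\begin{equation}\label{eq:q}
q=\E\sum_k\Big[\dot p\cdot\dot g-S_i^-\,\dself+S_{-i}^-\,\dopp-S_i^-S_{-i}^-\,d_0\Big].
\end{equation}
It does not involve the utilities, and it is unchanged if infostates are split into singletons. Let $\G_H$ be the games of depth at most $H$ with no infostate of level $H$. Such infostates never interact with the opponent and can be solved separately.

\begin{theorem}(\textit{The Sign of the Curvature Decides Tractability.})\label{thm:curv}
Let $\kappa=0$ and $H\ge2$.
\begin{enumerate}
\item[(i)] If $q\ge0$ throughout $\G_H$ and the rule is tame, games of depth at most $H$ can be $\varepsilon$-balanced in time polynomial in their size, $U$ and $\log(1/\varepsilon)$. If $q>0$ throughout $\G_H$ for nonzero directions, their balanced profiles are unique, whether or not the rule is tame.
\item[(ii)] If $q<0$ for one game in $\G_H$, one profile and one direction, the rule is hard at depth $H$.
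\end{enumerate}
(See Appendices~\ref{app:easy} and~\ref{app:hard}.)
\end{theorem}

\subsection{Exact Thresholds}

\begin{theorem}(\textit{The Threshold for IFlowNets.})\label{thm:ifn}
Fix $H\ge2$ and $\alpha>0$. If $\alpha\le\sin\frac{\pi}{4H-2}$, then \eqref{eq:ifn} has a unique solution in every game of depth at most $H$, and an $\varepsilon$-balanced profile can be found in time polynomial in the size of the game, $U$ and $1/\varepsilon$. Otherwise the rule is hard at depth $H$, already with two actions. (See Appendix~\ref{app:ifn}.)
\end{theorem}

The threshold at $H=2$ is $1/2$. Untempered IFlowNets are therefore hard even when each player makes a single binary decision.

\begin{theorem}(\textit{The Threshold for Logit AQREs.})\label{thm:aqre}
Let $\rho_A^2=\max_p\operatorname{Var}_{a\sim p}(\log p_a)$, and define $\theta_1=0$ and $\theta_{H+1}=\frac12\big(\theta_H+\sqrt{\theta_H^2+4}\big)$. If $\theta_H\rho_A<2$, every game of depth at most $H$ with at most $A$ actions has a unique logit AQRE, and can be $\varepsilon$-balanced in the time of Theorem~\ref{thm:curv}(i). If $\theta_H\rho_A>2$, the logit AQRE rule with $A$ actions is hard at depth $H$. Equality never occurs, and Table~\ref{tab:aqre} gives the boundary. (See Appendix~\ref{app:aqre}.)
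\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\hline
Depth $H$&1&2&3&4&5&6&$\ge7$\\
\hline
Largest $A\ge2$ with $\theta_H\rho_A<2$&any&34&6&3&2&2&none\\
\hline
\end{tabular}
\caption{The boundary of uniqueness and tractability for logit AQREs.}\label{tab:aqre}
\end{table}

\section{Examples}

\paragraph{Weighted Rock-Paper-Scissors.} In a matrix game with $\alpha=1$, equation \eqref{eq:ifn} makes each strategy proportional to a positive matrix times the other. The Perron--Frobenius theorem gives uniqueness. Such benchmarks cannot reveal the failure in Theorem~\ref{thm:ifn}, which at depth two uses private types.

\paragraph{Kuhn Poker.} Kuhn poker has depth three and two actions. By Theorem~\ref{thm:aqre}, its logit AQRE is unique at every temperature. The same holds for any deck, dealing distribution and bet size.

\paragraph{A Game with 35 Actions.} With chance weight $1$, Player 1 opens one of two doors. With weight $\omega$ per door, chance opens it instead. Player 2 sees only the door, and either calls or takes one of $34$ actions worth zero. A call earns Player 2 $9/4$ if Player 1 opened the door, and $9/(8\omega)$ otherwise. As $\omega\to0$, a door chosen with probability $p$ is called with probability $r(p)=1/(1+34e^{-9/4-9/(8p)})$. The logit AQREs are the fixed points of a map tending to
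\[
p\mapsto\operatorname{logistic}\big(\tfrac94(r(1-p)-r(p))\big).
\]
Its slope at the fixed point $1/2$ is $\frac{81}{16}r(\frac12)(1-r(\frac12))\approx1.007>1$. Hence there are at least three AQREs for small $\omega$. By Theorem~\ref{thm:aqre}, no two-move game with fewer actions has more than one.

\section{Discussion \& Conclusion}

Zero-sum utilities do not make a balance condition well posed or tractable. The rule itself must conserve value between the players. For generative samplers this selects geometric aggregation, which is also what on-policy trajectory balance targets. General AQREs cannot be estimated efficiently by any method unless PPAD is tractable.

Our hardness results are worst-case, their constants $U$ and $1/\varepsilon$ may be large, and they concern balancing every infostate. They do not prevent a learner from reaching low exploitability. For general rules with $\kappa\ne0$, we prove hardness at some depth but do not identify the smallest one. If in addition $c\ne0$, the infostates of our hard games need not admit a common time order.

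\appendix

\section{Note on Infostate Aggregation}\label{app:gedb}

Constraints (C3) and (C4) of \citet{artman} give $P(a\mid I)\propto\sum_{h\in I}F(ha)$. In \eqref{eq:ifn} we take the flow of a history to include the probability that chance and the opponent reach it. This is needed for their stated targets, namely expected reward proportional sampling and AQRE. Without these weights, the second player in rock-paper-scissors would not respond to the first player's strategy at all. Their backward-induction argument for uniqueness requires the weights within an infostate to be fixed in advance. Theorem~\ref{thm:ifn} shows that uniqueness fails once the weights are the beliefs induced by play.

\section{Technical Appendices}

\subsection{Virtual Costs and Curvature}

Let $\kappa=0$. For a profile $x$, define the \textit{virtual cost} of a trajectory by
\[
\ell_i(z)=\sum_{\text{moves of }i}\big(g_a(p)-\beta(p)\big)-\sum_{\text{moves of }-i}\gamma(p),
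\]
where $p$ and $a$ are the policy and action at each move. Let $\E'$ and $\Pr'$ refer to play under $(x_i',x_{-i})$, with $\ell_i$ still computed from $x$. Define linear functionals of $x_i'$ by
\[
\langle T_i(x),x_i'\rangle=\E'[\ell_i],\qquad\langle\Phi_i(x),x_i'\rangle=\E'[\ell_i-u_i].
\]
With $p=P(\cdot\mid I)$, put $\res(I,a)=Q(I,a)-g_a(p)-p\cdot Q(I,\cdot)$. Then $p\cdot\res(I,\cdot)=0$, and $|\res|\le\varepsilon$ in an $\varepsilon$-balanced profile. The next statement is a form of the performance difference lemma \citep{kakade}.

\begin{lemma}(\textit{Balance Is Indifference Net of Virtual Costs.})\label{lem:pd}
\[
\langle\Phi_i(x),x_i-x_i'\rangle=\sum_{I\text{ owned by }i}{\Pr}'(I)\;P'(\cdot\mid I)\cdot\res(I,\cdot).
\]
\end{lemma}
\begin{proof}
Telescope $u_i(z)-\ell_i(z)-V_i(\text{root})$ along the trajectory. A move contributes $V_i(ha)-V_i(h)$, plus $\beta-g_a$ if $i$ makes it and $\gamma$ if the opponent does. By (B2), opponent and chance moves contribute zero in expectation. By perfect recall, the history given $(I,a)$ has law $\mu_I$ whatever $x_i'$ is, so an own move has conditional mean $\res(I,a)$. Thus $\E'[u_i-\ell_i]$ equals $V_i(\text{root})$ plus the displayed sum. The sum vanishes at $x_i'=x_i$; subtract that case.
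\end{proof}

\begin{lemma}(\textit{Curvature Measures Monotonicity.})\label{lem:q}
For a tangent direction $\dot x$, the derivatives at $t=0$ of $\langle T(x+t\dot x),\dot x\rangle$ and $\langle\Phi(x+t\dot x),\dot x\rangle$ both equal $q$.
\end{lemma}
\begin{proof}
They agree because expected utility is bilinear and $u_1+u_2=0$. Let $S_i=\dot x_i(z)/x_i(z)$, which is the sum of $\xi$ over all moves of $i$. Differentiating $\sum_i\sum_zP_{env}(z)\dot x_i(z)x_{-i}(z)\ell_i(z)$ gives
\[
\E\big[S_1S_2(\ell_1+\ell_2)+S_1\dot\ell_1+S_2\dot\ell_2\big].
\]
The partial sums of $S_1$ and $S_2$ are martingales. So is their product, since only one factor changes at each move. In the terms arising from move $k$ we may therefore stop the sums just after that move. If $i$ is the mover, those terms become
\[
S_{-i}^-(S_i^-+\xi_k)(g_a-\beta-\gamma)+(S_i^-+\xi_k)(\dot g_a-\dot\beta)-S_{-i}^-\dot\gamma .
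\]
Average over $a\sim p$, using $\sum_a\dot p_a=0$, $p\cdot g=0$ and $p\cdot\dot g=-\dot p\cdot g$. This gives \eqref{eq:q}.
\end{proof}

\subsection{Nonnegative Curvature Implies Tractability}\label{app:easy}

We use a standard consequence of the ellipsoid method \citep{nemirovski,minty}. Let $\Phi$ be a monotone map on a rational polytope, with norm and Lipschitz constant at most $2^n$, that can be evaluated to any precision in polynomial time. Then a point $x$ with $\langle\Phi(x),x-x'\rangle\le2^{-n}$ for all feasible $x'$ can be found in time polynomial in $n$ and the description of the polytope.

\begin{proof}[Proof of Theorem~\ref{thm:curv}(i)]
A trajectory through a level-$H$ infostate contains no opponent move and no later player move. The scores there are constant, which determines the policy. Replace each of its histories $h$ by a leaf with utility $V_i(h)$ for the owner. No other score changes, and the new game is in $\G_H$.

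If $x\ne x'$ are both balanced, Lemma~\ref{lem:pd} gives $\langle\Phi(x)-\Phi(x'),x-x'\rangle=0$. By Lemma~\ref{lem:q}, this is the integral of $q$ along the segment between them. So $q>0$ implies uniqueness.

If $q\ge0$, the same integral shows that $\Phi$ is monotone. By tameness, choose $\nu=2^{-\mathrm{poly}}$ such that $\sigma_a(Q)\ge2\nu$ for all attainable scores. On the polytope where every $P(a\mid I)\ge\nu$, the norm and Lipschitz constant of $\Phi$ are $2^{\mathrm{poly}}$, and $\Pr(I)\ge2^{-\mathrm{poly}}$. Find $x$ there with $\langle\Phi(x),x-x'\rangle\le\delta$ for all feasible $x'$.

Fix an infostate $I$, with policy $p$ and scores $Q$. Let $x'$ differ from $x$ only at $I$, where it plays $\sigma(Q)$ with mass $\nu$ moved from $a'$ to $a$. Lemma~\ref{lem:pd} gives
\[
\frac{\delta}{\Pr(I)}\ge(\sigma(Q)-p)\cdot(Q-g(p))+\nu\big(\res(I,a)-\res(I,a')\big).
\]
The first term is nonnegative because $g$ is monotone. Hence $\delta=\varepsilon2^{-\mathrm{poly}}$ suffices. None of the polynomials depends on $H$.
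\end{proof}

\subsection{A Common Source of Hardness}

An \textit{instance} is a bipartite graph of degree at most three, with an affine function $f_v(s)=f_{v0}+\sum_{w\sim v}f_{vw}s_w$ at each vertex, such that $|f_v|\le1$ whenever all $s_w\in[-1,1]$. A \textit{solution} is a point $s$ of this cube with
\begin{equation}\label{eq:sol}
(s'-s_v)f_v(s)\le1/100\qquad\text{for all $v$ and all }s'\in[-1,1].
\end{equation}
Condition \eqref{eq:sol} holds at $v$ if $|f_v|\le1/200$, or if $s_v$ is within $1/100$ of the sign of $f_v$.

A \textit{dial} is a level-one infostate, and its \textit{value} is $P(1\mid I)-P(2\mid I)$. A \textit{simulation at depth $H$} consists of constants $U,\varepsilon$ and a construction that turns each instance into a game of depth at most $H$, with utilities bounded by $U$ and a dial for each vertex. We require that:
\begin{itemize}
\item the tree and chance probabilities depend only on the graph and are computable in polynomial time;
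\item the utilities are continuous in the coefficients and computable to any fixed precision in polynomial time;
\item the dial values of every $\varepsilon$-balanced profile form a solution.
\end{itemize}
In our constructions, each utility depends on boundedly many coefficients and on finitely many real constants determined by the rule. Approximations of these constants can be hard-wired.

\begin{lemma}(\textit{Simulation Implies Hardness.})\label{lem:sim}
A rule with a simulation at depth $H$ is hard at depth $H$.
\end{lemma}
\begin{proof}
In \textsc{Pure-Circuit}, each node is the output of one gate and must receive a value in $\{0,1,\bot\}$. NOT negates a Boolean input. NOR outputs $1$ if both inputs are $0$, and $0$ if either is $1$. PURIFY has two outputs, at least one of them Boolean, and both equal the input if it is Boolean. The problem is PPAD-hard even on bipartite graphs of degree at most three \citep[Corollary 2.3]{deligkas}.

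Use $f=-s_w$ for NOT, $f=-(1+s_w+s_{w'})/3$ for NOR, and $f=(2s_w\pm1)/3$ for the outputs of PURIFY. Read $s\ge0.9$ as $1$, $s\le-0.9$ as $0$, and anything else as $\bot$. Whenever a Boolean output is required, the corresponding $f$ has the correct sign and $|f|\ge1/4$, so \eqref{eq:sol} enforces the gate. Solving instances is therefore PPAD-hard. Rounding utilities by $\varepsilon/4$ moves scores by at most $\varepsilon/4$, so it is PPAD-hard to $\varepsilon/2$-balance rational games.

For multiplicity, take $f_1=(s_2+2r)/3$ and $f_2=s_1$, with $r\in[-1,1]$. All balanced profiles lie in one compact set of fully mixed profiles. If they were unique for every $r$, they would be continuous in $r$, since their graph is closed. By \eqref{eq:sol}, $s_1\le-0.97$ at $r=-1$ and $s_1\ge0.97$ at $r=1$. So $s_1$ takes the value $-1/2$ at some $r$, and the value $1/2$ at a larger $r$. But $s_1=1/2$ forces $s_2\ge0.98$ and $|s_2+2r|\le0.06$, hence $r<0$. Symmetrically, $s_1=-1/2$ forces $r>0$. This is a contradiction.
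\end{proof}

\subsection{Negative Curvature Implies Hardness}\label{app:hard}

Let $\kappa=0$. In the direction $(y_1\dot x_1,y_2\dot x_2)$, the curvature has the form $q_1y_1^2+2my_1y_2+q_2y_2^2$. An \textit{amplifier} is a game, profile and direction with $q_1=q_2=1$ and $m>1$. The idea comes from circuit theory, where an active two-port can be turned into an amplifier by lossless connections \citep{mason}. Zero-sum utilities play the role of those connections.

\begin{lemma}(\textit{Amplifiers Exist.})\label{lem:amp}
A nonconservative rule with $\kappa=0$ has $q<0$ in some game. If $q<0$ occurs in $\G_H$, then $\G_H$ contains an amplifier.
\end{lemma}
\begin{proof}
Since $\dself=\dopp+\dot d_0$, a nonconservative rule has $\dopp\not\equiv0$ or $d_0\not\equiv0$. Fix any policy $p^0$ and a direction with $\dot p^0_1=1$.

Suppose $\dopp\ne0$ at $(p,\dot p)$. Let Player 1 move with $(p^0,\dot p^0)$. After action 1, let Player 2 make $K$ moves, each with $(p,\dot p)$; otherwise the game ends. Given the first action, $S_2^-$ has mean zero. By \eqref{eq:q}, $q_1$ is constant, $q_2=O(K)$ and $2m=K\dopp$.

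Suppose instead that $\dopp\equiv0$ and $d_0(p)\ne0$. Let Players 1 and 2 each move with $(p^0,\dot p^0)$. If both choose action 1, let Player 1 make $K$ further moves with $(p,0)$. Now $q_1,q_2$ are constant and $2m=-Kd_0(p)$.

In both cases $m^2>q_1q_2$ for large $K$, proving the first claim.

Now suppose $q<0$ occurs in $\G_H$, so the rule is nonconservative. Consider the triples $(q_1,m,q_2)$ realized in $\G_H$. They are closed under rescaling either player's direction. They are also closed under addition: let a fair coin choose between two games, and scale the direction by $\sqrt2$. One-move games give $(1,0,0)$ and $(0,0,1)$.

Some triple has $m\ne0$. For $H\ge3$, take $K=1$ above. For $H=2$ we always have $S_i^-=0$, so $q<0$ requires $\dopp\not\equiv0$, and the first construction applies with $K=1$.

Start from a triple whose form takes a negative value. After adding a small multiple of the preceding triple, we may assume $m\ne0$. If $q_1,q_2>0$, then $m^2>q_1q_2$. Otherwise, say $q_1\le0$. Increase $q_2$ until it is positive, and then increase $q_1$ to a positive number below $m^2/q_2$. Rescaling gives an amplifier.
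\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}(ii)]
Fix an amplifier $(x^\circ,\dot x)$ in $\G_H$, and put $\varsigma_1=1$, $\varsigma_2=-1$. By Lemma~\ref{lem:q} and Taylor's theorem, there are constants $\tau_1,\tau_2,m'$ such that, at $x_i=x_i^\circ+y_i\dot x_i+\Delta_i$,
\begin{equation}\label{eq:taylor}
\langle T_i(x),\dot x_i\rangle=\tau_i+y_i+(m+\varsigma_im')y_{-i}+o(|y|)+O(|\Delta|).
\end{equation}
We construct a simulation. Assign the two sides of the instance to the two players. A subscript $v$ on $\varsigma,\tau,x^\circ,\dot x$ refers to the owner of $v$.

\paragraph{Step 1: A network of amplifiers.} We choose numbers $\lambda_{ev}$ for each edge $e$ and endpoint $v$, and $k_{vw}=-k_{wv}$. These define forces
\[
\phi_v(s)=f_{v0}+\sum_{e=vw}\big[k_{vw}s_w-\lambda_{ev}(\lambda_{ev}s_v+m\lambda_{ew}s_w)\big].
\]
For an edge $e=vw$ with $v$ owned by Player 1, take
\[
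\lambda_{ev}=1,\qquad\lambda_{ew}=-\frac{f_{vw}+f_{wv}}{2m},\qquad k_{vw}=\frac{f_{vw}-f_{wv}}2 .
\]
So far $\phi_v=f_v-D_vs_v$ at every vertex, where $D_v=\sum_{e\ni v}\lambda_{ev}^2\le3$.

We use $m>1$ to cancel the last term. Attach to each $v$ a new leaf $\bar v$, owned by the other player, with $f_{\bar v0}=k_{v\bar v}=0$. Give the new edge coefficient $\lambda=\sqrt{D_v/(m^2-1)}$ at $v$, and $m\lambda$ at $\bar v$. Then
\[
\phi_{\bar v}=-m^2\lambda^2(s_v+s_{\bar v}),\qquad\phi_v=f_v+\phi_{\bar v}.
\]
Suppose that every vertex $w$ of the enlarged graph satisfies
\begin{equation}\label{eq:net}
(s'-s_w)\phi_w(s)\le\delta\qquad\text{for all }s'\in[-1,1].
\end{equation}
Taking $w=\bar v$ and $s'=-s_v$ gives $m^2\lambda^2(s_v+s_{\bar v})^2\le\delta$. Hence $|\phi_v-f_v|\le m\lambda\sqrt\delta$. Fix $\delta$ so small that \eqref{eq:net} implies \eqref{eq:sol}.

\paragraph{Step 2: The game.} We will choose constants $\eta$ small, $L$ large, and then $\omega$ and $\varepsilon$ small, with $\omega$ rational. Chance selects a branch with probability proportional to its weight. All expectations below are multiplied by the total weight.

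Each edge $e$ has a branch of weight $1$ containing its own copy of the amplifier tree, with zero utilities. Let $x_{ev}$ be the strategy of $v$'s owner in that copy. Each vertex has a dial, with value $s_v$, belonging to its owner. For each $(e,v)$ and each nonempty sequence $\pi$ of that player in the amplifier, the \textit{opponent} has a dial with value $t_{ev\pi}$. Put
\[
\Delta_{ev\pi}=x_{ev}(\pi)-x_v^\circ(\pi)-\eta\lambda_{ev}s_v\dot x_v(\pi).
\]
We make Player 1's expected utility equal to
\begin{align*}
\sum_v\varsigma_v\Big[\Big(\eta^2f_{v0}+\eta\tau_v\sum_{e\ni v}\lambda_{ev}\Big)s_v-L\sum_{e\ni v}\sum_\pi t_{ev\pi}\Delta_{ev\pi}\Big]
+\eta^2\sum_{\substack{e=vw\\ \varsigma_v=1}}(k_{vw}+m'\lambda_{ev}\lambda_{ew})s_vs_w .
\end{align*}
When expanded, each term is a constant times at most one sequence probability of each player. Realize it by a \textit{side branch} of weight $\omega$, in which the players visit the infostates of those sequences, one player after the other. If anyone leaves the sequence, the game ends with utility zero. Otherwise the utility is the constant divided by $\omega$.

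Perfect recall holds, because each infostate is always preceded by the same sequence of its owner. Each side branch contains one dial and at most one other dial or amplifier sequence. Amplifier sequences have length at most $H-1$, so the depth is at most $H$. Utilities are bounded by a constant, and each infostate lies in boundedly many branches.

\paragraph{Step 3: Deviations.} Choose $\delta'\in(0,1/2]$ with $\delta'\sup|\phi_v|\le\delta/2$, the supremum being over all instances. Fix a compact set $\mathcal K$ of fully mixed policies that contains neighborhoods of the policies of $x^\circ$ and realizes every dial value in $[-1+\delta',1-\delta']$. Below, $C$ denotes constants independent of the instance and of $\eta,L,\omega,\varepsilon$.

Take an $\varepsilon$-balanced profile. Let player $i$ change boundedly many policies to members of $\mathcal K$. For $p'\in\mathcal K$ and any $p$, monotonicity gives
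\[
p'\cdot g(p)=(p'-p)\cdot g(p)\le(p'-p)\cdot g(p')\le C.
\]
Since $\beta$ and $\gamma$ are bounded, the expected virtual cost of a branch rises by at most $C$ times its weight. Only boundedly many branches are affected. Lemma~\ref{lem:pd} therefore gives
\begin{equation}\label{eq:dev}
\text{gain in utility}\le\sum_e\langle T_i(x_e),x'_{e,i}-x_{e,i}\rangle+C(\omega+\varepsilon)\le C,
\end{equation}
where $x_e$ is the profile in copy $e$. We apply this three times.

First, move $t_{ev\pi}$ to $\frac12\operatorname{sign}\Delta_{ev\pi}$. This gives $L(\frac12|\Delta_{ev\pi}|-t_{ev\pi}\Delta_{ev\pi})\le C$.

Second, move $x_{ev}$ to $x_v^\circ+\eta\lambda_{ev}s_v\dot x_v$. This gives $L\sum_\pi t_{ev\pi}\Delta_{ev\pi}\le C$. Together, the two bounds show that every $|\Delta_{ev\pi}|\le C/L$.

Third, move $s_v$ to any $s'$ with $|s'|\le1-\delta'$, and simultaneously add $\eta\lambda_{ev}(s'-s_v)\dot x_v$ to each $x_{ev}$ with $e\ni v$. The new policies lie in $\mathcal K$ when $\eta$ and $1/L$ are small, and no $\Delta$ changes. The gain in utility is $s'-s_v$ times
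\[
\eta^2f_{v0}+\sum_{e=vw}\big[\eta\tau_v\lambda_{ev}+\eta^2(k_{vw}+\varsigma_vm'\lambda_{ev}\lambda_{ew})s_w\big].
\]
By \eqref{eq:taylor}, the sum in \eqref{eq:dev} is $s'-s_v$ times
\[
\sum_{e=vw}\eta\lambda_{ev}\big[\tau_v+\eta\lambda_{ev}s_v+\eta(m+\varsigma_vm')\lambda_{ew}s_w+o(\eta)+O(1/L)\big].
\]
Subtracting and dividing by $\eta^2$ yields
\[
(s'-s_v)\phi_v(s)\le o_{\eta\to0}(1)+\frac{C}{\eta L}+\frac{C(\omega+\varepsilon)}{\eta^2}.
\]
Choose the constants in the stated order to make this at most $\delta/2$. The choice of $\delta'$ then gives \eqref{eq:net}. We have a simulation, and Lemma~\ref{lem:sim} applies.
\end{proof}

\subsection{Other Power Means, and Proof of the Dichotomy}\label{app:main}

Suppose we have chosen each player's infostates, together with the own sequence leading to each. A \textit{wiring of depth $H$} assigns to every infostate $I$, of owner $i$ and level $j\le H$, the \textit{signals}
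\[
N(I,a)=\sum_\pi n(I,a,\pi)\,x_{-i}(\pi),\qquad n(I,a,\pi)\ge0.
\]
Here $\pi$ ranges over a set of opponent sequences of length at most $H-j$, possibly including the empty one. We require that the coefficients be bounded, and that each infostate occur in boundedly many pairs $(I,\pi)$, either on $\pi$ or on the sequence up to and including $I$.

The functions $2\pm f_v(s)$ of opponent dials are valid signals. Indeed, each $|f_{vw}|\pm f_{vw}s_w$ is a nonnegative combination of action probabilities, and $|f_{v0}|+\sum_w|f_{vw}|\le1$.

\begin{lemma}(\textit{Every Wiring Is Realized When $\kappa\ne0$.})\label{lem:wire}
For $\Lambda\ge1$ there is a game of depth at most $H$ in which, for every profile, $e^{\kappa Q(I,a)}$ is proportional to $N(I,a)+O(1/\Lambda)$ as $a$ varies.
\end{lemma}
\begin{proof}
Chance chooses a pair $(I,\pi)$ uniformly. The opponent is led along $\pi$, and then the owner is led to $I$. Leaving either sequence ends the game with utility zero. Action $a$ at $I$ ends it with
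\[
e^{\kappa u_i}=1+\Lambda^{H+1-j}n(I,a,\pi).
\]
By (B3), $e^{\kappa Q(I,a)}\propto\sum_{h\in I}x_{-i}(h)e^{\kappa V_i(ha)}$. The branches created for $I$ contribute $\Lambda^{H+1-j}N(I,a)+O(1)$.

Any other branch through $I$ was created either for a deeper infostate of $i$ or for an opponent infostate. At its leaves, $e^{\kappa u_i}$ is $O(\Lambda^{H-j})$ in the first case and at most $1$ in the second. By (B2), $e^{\kappa V_i(h)}\le e^{|\kappa|B_0}\max_ae^{\kappa V_i(ha)}$. So these branches contribute $O(\Lambda^{H-j})$ in total.
\end{proof}

If $c=0$, the same calculation holds when Player 1 moves first in every branch, so the infostates can be ordered in time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a conservative rule, $q=\E\sum_k\dot p\cdot\dot g>0$, and (i) follows from Theorem~\ref{thm:curv}(i). For a nonconservative rule with $\kappa=0$, apply Lemma~\ref{lem:amp} and Theorem~\ref{thm:curv}(ii). It remains to construct a simulation when $\kappa\ne0$.

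Let $\mathbf e_a$ denote a unit vector. For any fully mixed $p'$, monotonicity gives $(\sigma(D\mathbf e_a)-p')\cdot(D\mathbf e_a-g(p'))\ge0$. Hence $\sigma_a(D\mathbf e_a)\to1$ as $D\to\infty$. Fix $D$ with $\sigma_a(D\mathbf e_a)>0.999$ for $a=1,2$. Strict monotonicity of $g$ also shows that
\[
\psi(f)=\sigma_1\big(\kappa^{-1}\log(2+f)\,\mathbf e_1\big)
\]
is strictly monotone on $[-1,1]$.

Give every vertex dial to Player 1. For each $v$, give Player 2 a complete $A$-ary tree of infostates with $k$ levels, all with signals $(2+f_v(s),1,\dots,1)$. For a sequence $\pi$ of length $k$ in this tree, let $a(\pi)=1$ if its frequency of action 1 lies on the same side of $\psi(0)$ as $\psi(1)$. Otherwise let $a(\pi)=2$. Give dial $v$ the signals
\[
N(a)=\sum_{|\pi|=k}x_2(\pi)\exp\big(\kappa D\,\mathbf 1[a=a(\pi)]\big).
\]
This is a wiring of depth $k+1$. Realize it by Lemma~\ref{lem:wire}.

For fixed $k$, as $\Lambda\to\infty$ and $\varepsilon\to0$, every infostate in tree $v$ plays action 1 with probability $\psi(f_v)+o(1)$. If $|f_v|\ge1/200$, then $\psi(f_v)$ is bounded away from $\psi(0)$. By Chebyshev's inequality for martingales, with probability $1-O(1/k)$ we have $a(\pi)=1$ when $f_v>0$ and $a(\pi)=2$ when $f_v<0$. The dial's scores are then close, modulo constants, to $D\mathbf e_1$ or $D\mathbf e_2$ respectively. Choosing $k$, and then $\Lambda$ and $\varepsilon$, puts $s_v$ within $1/100$ of the sign of $f_v$. Lemma~\ref{lem:sim} completes the proof.
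\end{proof}

\subsection{The Threshold for IFlowNets}\label{app:ifn}

\begin{proof}[Proof of Theorem~\ref{thm:ifn}]
Let $\varphi=\pi/(4H-2)$ and $r_j=\cos((2j-1)\varphi)\in(0,1)$ for $1\le j<H$. Since $(2H-1)\varphi=\pi/2$,
\begin{equation}\label{eq:perron}
2\sum_{l\le H-j}r_l=\frac{\sin(2(H-j)\varphi)}{\sin\varphi}=\frac{r_j}{\sin\varphi}.
\end{equation}

\paragraph{Case $\alpha\le\sin\varphi$.} Level-$H$ infostates have constant flows, and their policies affect no flow in \eqref{eq:ifn}. On the remaining logits $y$, taken modulo constants, use the norm $\|y\|=\max_I\osc y(I,\cdot)/r_{\mathrm{level}(I)}$. Solutions are the fixed points of $\Psi(y)=\alpha\log F$.

Suppose $\|y-y'\|=d>0$. The two log-probabilities of any level-$l$ action then differ by strictly less than $dr_l$. A trajectory through a level-$j$ infostate contains at most $H-j$ opponent moves, of levels $1,2,\dots$. So each $\log F(I,a)$ changes by less than $d\sum_{l\le H-j}r_l$. By \eqref{eq:perron},
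\[
\|\Psi(y)-\Psi(y')\|<\frac{\alpha}{\sin\varphi}\,d\le d,
\]
which proves uniqueness. The range of $\Psi$ has norm $O(U)$. Iterating the contraction $(1-\delta)\Psi$ from $0$ for $O(\delta^{-1}\log\delta^{-1})$ steps gives $\|y-\Psi(y)\|=O(\delta U)$. Take $\delta$ to be a small multiple of $\varepsilon/(1+U)$.

\paragraph{Case $\alpha>\sin\varphi$.} We build a wiring with $A=2$. Each vertex $v$ has a dial, owned by its side, and an even number $k$ of \textit{layers}. Their owners alternate, starting with the owner of $v$. A layer consists of two chains, labeled $+$ and $-$, of $H-1$ infostates each. Within a chain, action 1 leads to the next infostate. Let $X_n^\pm$ be the probability of playing action 1 at the first $n$ infostates of a chain.

For a small constant $\nu$, give the $j$th infostate of chain $\pm$ the signals
\[
\big(\nu^{1/\alpha}(2\pm f_v),\ 2\mp f_v\big)\ \text{ in the first layer},\qquad
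\big(\nu^{1/\alpha}X^\pm_{H-j},\ X^\mp_{H-j}\big)\ \text{ in later layers},
\]
where $X$ refers to the preceding layer. Give dial $v$ the signals $(X_1^+,X_1^-)$ from the last layer. Every signal reads the opponent, and the depth is $H$. Apply Lemma~\ref{lem:wire}.

Fix $k$. Let $\Lambda\to\infty$ and $\varepsilon\to0$, and then let $\nu\to0$. By induction on the layers, the odds of action 1 at the $j$th infostate of chain $\pm$ are $\nu\exp(\pm t_j+o(1))$, and $X_n^\pm=\nu^n\exp(\pm\sum_{l\le n}t_l+o(1))$. Here
\[
t_j=\alpha\log\frac{2+f_v}{2-f_v}\ \text{ in the first layer},\qquad t_j^{\mathrm{next}}=2\alpha\sum_{l\le H-j}t_l .
\]
For fixed $k$ and $\nu$, all signals are bounded away from zero, so the errors are uniform over instances and $\varepsilon$-balanced profiles.

If $f_v\ge1/200$, the first layer has $t_j\ge\tau r_j$ for a constant $\tau>0$. By \eqref{eq:perron}, the last layer has $t_1\ge\tau r_1(\alpha/\sin\varphi)^{k-1}$. The dial has log-odds $2\alpha t_1+o(1)$, so $s_v\ge0.99$ for large $k$. The case $f_v\le-1/200$ is symmetric. This is a simulation at depth $H$, and Lemma~\ref{lem:sim} applies.
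\end{proof}

\subsection{The Threshold for Logit AQREs}\label{app:aqre}

\begin{proof}[Proof of Theorem~\ref{thm:aqre}]
At depth one all scores are constant, so let $H\ge2$. Here $\beta=\gamma=0$ and $g_a=\log p_a-\sum_{a'}p_{a'}\log p_{a'}$. Let $\zeta_k=\xi_k$ if Player 1 makes move $k$, and $\zeta_k=-\xi_k$ otherwise. Let $G_k$ be the value of $g_a$ at that move. Set both to zero after the game ends. With $Y_k=\sum_{j<k}\zeta_j$, equation \eqref{eq:q} becomes
\[
q=\sum_{k\le H}\E\big[\zeta_k^2-\zeta_kY_kG_k\big].
\]
Put $n_k^2=\E\zeta_k^2$. The $\zeta_k$ are martingale differences, so $\E Y_k^2=\sum_{j<k}n_j^2$. The conditional second moment of $G_k$ is at most $\rho_A^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:hardy}
q\ge\sum_kn_k^2-\rho_A\sum_kn_k\Big(\sum_{j<k}n_j^2\Big)^{1/2}.
\end{equation}
Let $C_H$ be the maximum of the last sum subject to $\sum_kn_k^2=1$. Then $C_1=0$, and homogeneity gives
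\[
C_{H+1}=\max_{r^2+n^2=1}(C_Hr^2+nr)=\tfrac12\Big(C_H+\sqrt{C_H^2+1}\Big).
\]
The maximum is attained with $r,n>0$. Thus $C_H=\theta_H/2$, with a maximizer whose entries are all positive. If $\theta_H\rho_A<2$, then $q>0$ and Theorem~\ref{thm:curv}(i) applies.

Conversely, take a complete information $A$-ary tree of depth $H$ with alternating movers. It lies in $\G_H$. At every node use a policy attaining $\rho_A$, which we show below is fully mixed. For a maximizer $(n_k)$, choose
\[
\zeta_1=\frac{n_1G_1}{\rho_A},\qquad\zeta_k=\frac{n_kY_kG_k}{\rho_A(\E Y_k^2)^{1/2}}\quad(k\ge2).
\]
These have conditional mean zero, so they define a direction. It attains equality in \eqref{eq:hardy}, giving $q=1-\theta_H\rho_A/2$. If this is negative, Theorem~\ref{thm:curv}(ii) applies.

It remains to evaluate $\rho_A$; this maximum also appears in \citet{reeb}. On the support of a maximizer, the Lagrange condition is quadratic in $\log p_a$, so $p$ takes two positive values. Let $r$ be the total mass at the larger one. The gap between their logarithms is at most $\log\frac r{1-r}+\log(A-1)$, with equality for one large and $A-1$ small entries. Writing $2y=\log\frac r{1-r}$, we get
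\[
\rho_A=\max_y\frac{y+\frac12\log(A-1)}{\cosh y}.
\]
At the maximum $\rho_A=1/\sinh y$, so
\[
\log(A-1)=2\sqrt{1+\rho_A^2}-2\operatorname{arsinh}(1/\rho_A).
\]
The right side increases with $\rho_A$, and $\operatorname{arsinh}(\theta_H/2)=\log\theta_{H+1}$. Hence $\theta_H\rho_A<2$ exactly when
\[
A<1+\theta_{H+1}^{-2}\exp\Big(2\sqrt{1+4/\theta_H^2}\Big).
\]
This bound decreases with $H$. For $H=2,\dots,7$ it equals $34.44$, $6.48$, $3.55$, $2.60$, $2.15$ and $1.89$ to two decimals, which gives Table~\ref{tab:aqre}.
\end{proof}

\subsection{Geometric Flows and Trajectory Balance}\label{app:tb}

\begin{proof}[Proof of Lemma~\ref{lem:tb}]
The geometric rule has $V_1=-V_2$. At a balanced singleton infostate of player $i$, we have $p_a\propto F_i(ha)$, and (B2) gives $F_i(h)=\frac1A\sum_aF_i(ha)$. It follows that
\[
\sum_ap_aF_{-i}(ha)=\frac{A}{\sum_aF_i(ha)}=F_{-i}(h).
\]
These are the AFlowNet constraints, with each branching factor charged at its own move.

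For the second claim we adapt the on-policy gradient identity of \citet{malkin}. The trajectory balance residual used by \citet{jiralerspong} and \citet{artman} is
\[
\mathcal L(z)=\log Z+\sum_{\text{moves of }1}\log(Ap_a)-\sum_{\text{moves of }2}\log(Ap_a)-u_1(z).
\]
At an infostate of Player 1, the expected gradient of $\mathcal L^2/2$ in the logit of $a$ is
\[
\Pr(I)\,p_a\big(\E[\mathcal L\mid I,a]-\E[\mathcal L\mid I]\big)=-\Pr(I)\,p_a\res(I,a).
\]
Indeed, given $I$, the earlier terms of $\mathcal L$ are independent of $a$, and the later terms have conditional mean $-Q(I,a)$. The same calculation applies to Player 2 with $-\mathcal L$. So the gradient vanishes exactly at the balanced profile, which is unique by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
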